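\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\v{{\rm Var}}
\def\d{\,\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\newcommand{\mis}{\widehat\mu_{IS}}
\newcommand{\mus}{\widehat\mu^{*}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{How many rare events do debiased bagged nearest neighbours predict?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nearest neighbour ensembles that are trained on balanced subsamples and then debiased by odds ratios. For 1-Nearest Neighbour (1-NN) base learners, this Importance Sampling (IS) estimator is known to be asymptotically normal at a fixed point. We ask whether the total number of rare events that it predicts is of the right order for every distribution, as Stone's lemma guarantees without under-sampling. The answer is negative, by an iterated logarithm. In every dimension, the worst-case expected ratio of predicted to true prevalence is of exact order $\log\log\kappa$, where $\kappa$ is the imbalance ratio. With $k$-NN base learners the order is $1+k\log(1+k^{-1}\log\kappa)$. We then characterize consistency in relative $L^1$ error, without any smoothness or support condition. It is universal if and only if $\kappa$ stays bounded. When $\kappa\to\infty$, the sharp condition on the law of the likelihood ratio is $L\log\log L$ integrability for bounded $k$, and a finite Kullback--Leibler divergence for $k\to\infty$.
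\end{abstract}

\section{Introduction}

Given a covariate $X\in\R^d$ and a label $Y\in\{0,1\}$, consider the estimation of
\[
\mu(x):=\P(Y=1\mid X=x),\qquad x\in\R^d,
\]
when class $1$ is rare. In applications the estimated probabilities are often added up, in order to forecast a number of fires, claims or failures. An estimator must then be accurate in the aggregate, on the scale of the small prevalence $p=\P(Y=1)$.

A popular response to imbalance is to train every member of an ensemble on a balanced subsample \citep{chen2004}, and to return to the original scale by rescaling the odds \citep{elkan2001,dalpozzolo2015}. \citet{mayala2024} analyse this Importance Sampling (IS) procedure for Infinite Random Forests (IRFs). For bagged 1-Nearest Neighbours (1-NN), they prove a central limit theorem at a fixed point, with $p$ fixed and $\mu$ Lipschitz. \citet{mayala2025} treat centered forests. Pointwise results say little about the aggregate, because the correction magnifies small errors by a factor that can reach the imbalance ratio $\kappa$. In fact, \citet{phelps2024} observe in simulations that corrected CART forests overpredict the prevalence.

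Without under-sampling, the aggregate is controlled by the lemma of \citet{stone1977}. For any distribution, the expected prevalence predicted by a $k$-NN rule, bagged or not, is at most $\gamma_d\,p$, where $\gamma_d$ depends only on $d$. This lemma underlies the universal consistency of bagged 1-NN \citep{biau2010}. It concerns weights that ignore the labels, and so it does not apply to the IS estimator.

The closest global results under imbalance require regularity. \citet{hang2022} obtain optimal rates for under-bagged $k$-NN classifiers with a uniform design and a H\"older regression function. \citet{aghbalou2024} prove that $k$-NN estimates $\mu/p$ consistently as $p\to0$, when this ratio is Lipschitz and the design density is bounded above and below. \citet{lin2023} prove global consistency of a matching estimator of the likelihood ratio under bounded densities and a regular support. We are not aware of a distribution-free bound for the IS estimator, nor of a necessary condition for its consistency.

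Our first contribution is the counterpart of Stone's lemma for the IS bagged $k$-NN estimator. We show that the worst-case expected ratio of predicted to true prevalence has exact order
\[
1+k\log\Big(1+\frac{\log\kappa}{k}\Big).
\]
This is $\log\log\kappa$ for the 1-NN ensemble of \citet{mayala2024}, and $\log\kappa$ as soon as $k\ge\log\kappa$. Thus Stone's lemma fails, but it fails exponentially less for 1-NN than for large neighbourhoods.

Our second contribution identifies the likelihood ratios for which the estimator is consistent as $\kappa\to\infty$. For $k\to\infty$ the threshold is the class $L\log L$, as for the Hardy--Littlewood maximal function \citep{stein1969}. For bounded $k$ it is the much larger class $L\log\log L$.

Section~\ref{sec:problem} describes the models and the problem, and Section~\ref{sec:framework} the estimator and the hypotheses. The results are stated and discussed in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

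\medskip
\noindent\textbf{Notation and shortcuts.} We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for the closed ball, $a\wedge b$ and $a\vee b$ for minimum and maximum, $a^+=a\vee0$ and $\log^+t=(\log t)^+$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

\section{The problem and the models}\label{sec:problem}

\subsection{The models}

Following \citet{mayala2024}, we condition on the class sizes $n_0\ge n_1$. The data are then two independent i.i.d.\ samples, of $n_0$ majority points with law $P_0$ and $n_1$ minority points with law $P_1$. We assume throughout that $P_0$ and $P_1$ have Lebesgue densities $f_0$ and $f_1$. Set
\[
n=n_0+n_1,\quad \kappa=\frac{n_0}{n_1},\quad p=\frac{n_1}{n},\quad P=(1-p)P_0+pP_1,\quad r=\frac{f_1}{f_0}\in[0,\infty],
\]
with $0/0=0$. The regression functions of the original and of the balanced model are $\mu=r/(\kappa+r)$ and $\mu^*=r/(1+r)$. They are linked by $\mu=g(\mu^*)$, where
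\begin{equation}\label{eq:g}
g(z):=\frac{z}{\kappa(1-z)+z},\qquad z\in[0,1].
\end{equation}

\subsection{Problem statement}

\begin{dfn}
The \emph{inflation} and the \emph{relative error} of an estimator $\widehat\mu$ are
\[
\mathcal I(\widehat\mu):=\frac1p\int\widehat\mu\d P=\kappa\int\widehat\mu\d P_0+\int\widehat\mu\d P_1,\qquad
\mathcal E(\widehat\mu):=\frac1p\int|\widehat\mu-\mu|\d P.
\]
The estimator is \emph{consistent} if $\E[\mathcal E(\widehat\mu)]\to0$.
\end{dfn}

Since $\int\mu\d P=p$, the inflation is the ratio of the predicted to the true number of events, and $|\mathcal I-1|\le\mathcal E$. For fixed $p$, consistency is the usual $L^1$ consistency. For $p\to0$, the factor $1/p$ prevents the estimator $\widehat\mu=0$ from being consistent. Our aim is to find how large the inflation of the IS estimator can be, and when this estimator is consistent.

\section{Framework and hypotheses}\label{sec:framework}

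Draw $s$ points without replacement from each class. Let $T(x)$ be the proportion of minority points among the $k$ nearest neighbours of $x$ in this subsample.

\begin{dfn}[IS bagged $k$-NN]\label{def:est}
The under-sampling estimator $\mus(x)$ is the average of $T(x)$ over all $\binom{n_0}{s}\binom{n_1}{s}$ subsamples. The IS estimator is $\mis(x):=g(\mus(x))$.
\end{dfn}

For $k=1$ this is the estimator of \citet{mayala2024} with $p^*=1/2$. In asymptotic statements $P_0$ and $P_1$ are fixed, while $\kappa$, $s$ and $k$ depend on $n$. We use two hypotheses.

\begin{enumerate}
\item[\textbf{(H1)}] \textbf{Size condition:} $4(k\vee\log\kappa)\le s\le n_1/4$.
\item[\textbf{(H2)}] \textbf{Smoothing condition:} $s/k\to\infty$ and $s/(kn_1)\to0$ as $n\to\infty$.
\end{enumerate}

Condition \textbf{(H1)} allows an imbalance ratio that is exponential in the subsample size. For $k=1$, \textbf{(H2)} is the familiar requirement that $s\to\infty$ and $s/n_1\to0$. Our results are expressed through the function
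\[
\psi_k(t):=k\log\Big(1+\frac{\log^+t}{k}\Big),\qquad t\in[0,\infty].
\]
It increases to $\log^+t$ as $k\to\infty$. Moreover $\psi_k\le k\psi_1$, and $\psi_k(at)\le\psi_k(t)+\log a$ for $a\ge1$.

\section{Global properties of the IS bagged nearest neighbours}\label{sec:results}

\subsection{The predicted prevalence}\label{sec:prev}

The upper bound has a probabilistic step and a geometric step. They are connected by the following notion.

\begin{dfn}
Let $\sigma,\nu$ be finite measures on $\R^d$ with Lebesgue densities and $\sigma(\R^d)\ge1$. Let $m:\R^d\to(0,\infty]$ be measurable. The triple $(\sigma,\nu,m)$ is \emph{admissible} if, for every $x$ and every ball $B$ centered at $x$,
\begin{equation}\label{eq:adm}
m(x)\ge e^{-k(\nu(B)-1)^+}\,\big(1\wedge\sigma(B)\big).
\end{equation}
\end{dfn}

\begin{lem}\label{lem:moment}
Assume \textbf{(H1)} and let $h(x):=\kappa\,\E[\mis(x)^2]^{1/2}$. For an absolute constant $C_0\ge1$, the triple
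\[
\sigma=\frac sk\,P_0,\qquad \nu=\frac{108\,s}{k}\,P_1,\qquad m=\frac{C_0}{h}
\]
is admissible, and $m\ge1/\kappa$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

\begin{prp}\label{prp:geom}
Let $(\sigma,\nu,m)$ be admissible with $m\ge1/\kappa$, and let $\omega\in[0,\infty]$ be the ratio of the density of $\nu$ to that of $\sigma$. For every $K\ge1$,
\[
\int_{\{m<1/(4K)\}}\frac{\d\sigma}{m}\le C\int_{\{\omega>K\}}\big(1+\psi_k(\omega\wedge\kappa)\big)\d\nu .
\]
\end{prp}
\begin{proof}
See Appendices~\ref{app:prelim} and~\ref{app:geom}.
\end{proof}

A weak-type maximal inequality would give this bound with $\log^+$ in place of $\psi_k$. The improvement comes from the exponential factor in \eqref{eq:adm}. We can now state our first theorem.

\begin{thm}\label{thm:main}
Assume \textbf{(H1)}.
\begin{enumerate}
\item[$i)$] For all $P_0$ and $P_1$,
\[
\E[\mathcal I(\mis)]\le C\Big(1+\int\psi_k(r\wedge\kappa)\d P_1\Big)\le C\big(1+\psi_k(\kappa)\big).
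\]
\item[$ii)$] If $P_0$ is uniform on $[0,1]^d$, there is a law $P_1$ with a density on $[0,1]^d$ such that
$\E[\mathcal I(\mis)]\ge c\,(1+\psi_k(\kappa))$.
\end{enumerate}
In particular, for $k=1$ the worst-case expected inflation is of exact order $1+\log\log(e\kappa)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Consistency under growing imbalance}\label{sec:cons}

In Theorem~\ref{thm:main}~$ii)$, the law $P_1$ depends on $n$. We now turn to a fixed pair of laws.

\begin{thm}\label{thm:suff}
Assume \textbf{(H1)}--\textbf{(H2)}. The estimator $\mis$ is consistent in each of the following cases:
\begin{enumerate}
\item[$i)$] $\kappa$ is bounded;
\item[$ii)$] $k$ is bounded and $\int\log\log(e+r)\d P_1<\infty$;
\item[$iii)$] $\int\log^+r\d P_1<\infty$, that is, $\mathrm{KL}(P_1\|P_0)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:suff}.
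\end{proof}

Neither integrability condition can be weakened, however slowly $\kappa$ diverges and however $s$ is tuned. Call two functions on $[0,1]^d$ \emph{rearrangements} of each other if they have the same distribution under Lebesgue measure. When $P_0$ is uniform, rearranging $f_1$ changes neither the optimal ROC curve nor any $f$-divergence.

\begin{thm}\label{thm:nec}
Assume \textbf{(H1)}--\textbf{(H2)} and $\kappa\to\infty$. Let $P_0$ be uniform on $[0,1]^d$, and let $f$ be a probability density on $[0,1]^d$. Suppose that
\[
\int f\log\log(e+f)=\infty,\qquad\text{or that}\qquad k\to\infty\ \text{ and }\int f\log^+f=\infty .
\]
Then $f$ has a rearrangement $f_1$ for which $\mathcal I(\mis)\to\infty$ in probability along a subsequence.
\end{thm}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

The two theorems together give the following characterization.

\begin{cor}
Assume \textbf{(H1)}--\textbf{(H2)}. The estimator $\mis$ is consistent for all pairs of densities if and only if $\kappa$ is bounded. If $\kappa\to\infty$ and $P_0$ is uniform on $[0,1]^d$, it is consistent for all rearrangements of a density $f$ if and only if
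\[
f\in L\log\log L\quad(\text{for bounded }k),\qquad\qquad f\in L\log L\quad(\text{for }k\to\infty).
\]
\end{cor}

\subsection{Discussion of theoretical results}

\begin{rem}[Origin of the iterated logarithm]
This remark is only heuristic. Nearest neighbour density estimates have non-integrable tails \citep{biau2015}, which suggests that each tight minority cluster should cost a factor $\log\kappa$. For $k=1$ it does not. Let a cluster place on average $\lambda$ points in a subsample, and let $t$ be the expected number of subsampled majority points that are closer to $x$ than the cluster. In the Poisson approximation, $\E[\mus(x)]=e^{-t}(1-e^{-\lambda})$. The corresponding odds satisfy
\[
\int_0^\infty\frac{e^{-t}(1-e^{-\lambda})}{1-e^{-t}(1-e^{-\lambda})}\d t=\lambda .
\]
So the subsamples that miss the cluster truncate the tail exactly where it accounts for the cluster once. A cluster of clusters, however, is counted once in each generation. Sizes grow geometrically with the generation, and the correction saturates at $\lambda\approx\log\kappa$. This leaves about $\log\log\kappa$ generations.
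\end{rem}

\begin{rem}
The failure in Theorem~\ref{thm:nec} cannot be detected pointwise. Appendix~\ref{app:suff} shows that, under \textbf{(H1)}--\textbf{(H2)} alone, $\kappa\,\E|\mis(x)-\mu(x)|\to0$ for $P_0$-almost every $x$.
\end{rem}

The inflation is also specific to nearest neighbours. It does not occur for centered, Mondrian or other purely random forests.

\begin{prp}\label{prp:part}
In Definition~\ref{def:est}, let $T(x)$ be instead the proportion of minority points in the cell containing $x$ of a random countable partition that is independent of the data, with $0/0=0$. Let $\mus$ average also over the partition. Then $\E[\mathcal I(\mis)]\le3$ for all $P_0$, $P_1$, $\kappa\ge1$ and $1\le s\le n_1$.
\end{prp}
\begin{proof}
See Appendix~\ref{app:part}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

We have determined, up to constants depending on the dimension, how much the odds-ratio correction can inflate the prevalence predicted by bagged nearest neighbours. We have also found the exact integrability classes for consistency. Both results favour bagging the 1-NN rule over bagging a rule with many neighbours.

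Our analysis covers infinite ensembles and exactly balanced subsamples. With finitely many learners, a unanimous vote is left unchanged by $g$. How many learners are needed to retain the bound $\log\log\kappa$ remains open.

\appendix

\section{Proofs of Section~\ref{sec:prev}}\label{app:A}

All measures below have densities, so spheres are null and the mass of a ball is continuous in its radius.

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Since $h\le\kappa$, we have $m\ge1/\kappa$. Fix a ball $B$ centered at $x$ with $\sigma(B)>0$. Let $a$ and $b$ be the numbers of majority and minority observations in $B$, and $N_0$ and $N_1$ the corresponding numbers in the subsample. Put $q=s/n_1\le1/4$.

If $N_1\le k/2$, at least $N_0\wedge(k/2)$ of the $k$ neighbours belong to class $0$. In that case $1-T(x)\ge N_0/(2(N_0+k))$. Given $a\ge1$, the variable $N_0$ is hypergeometric with mean $M=sa/n_0$ and $\E[N_0^2\mid a]\le M^2+M$. By the Cauchy--Schwarz inequality,
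\[
\E\Big[\frac{N_0}{N_0+k}\,\Big|\,a\Big]\ge\frac{M^2}{\E[N_0(N_0+k)\mid a]}\ge\frac{M}{M+2k}.
\]
Let $\pi(b)=\P(N_1\le k/2\mid b)$. The two classes are subsampled independently, so that $1-\mus(x)\ge\pi(b)M/(2(M+2k))$. Since $\kappa g(z)\le\kappa\wedge(1-z)^{-1}$, we obtain
\begin{equation}\label{eq:three}
\kappa^2\mis(x)^2\le\kappa^2\1_{\{a=0\}}+\kappa^2\1_{\{b>n_1/2\}}+4\Big(1+\frac{2k}M\Big)^2\1_{\{a\ge1\}}\,\frac{\1_{\{b\le n_1/2\}}}{\pi(b)^2}.
\end{equation}

\emph{Minority terms.} If $qb\le k/4$, Markov's inequality gives $\pi(b)\ge1/2$. If $b\le n_1/2$, then
\[
\pi(b)\ge\P(N_1=0\mid b)=\prod_{i=0}^{b-1}\Big(1-\frac s{n_1-i}\Big)\ge(1-2q)^b\ge e^{-4qb}.
\]
Hence $\pi(b)^{-2}\1_{\{b\le n_1/2\}}\le4+e^{16qb-2k}$. By \textbf{(H1)}, we also have
$\kappa^2\1_{\{b>n_1/2\}}\le\kappa^2e^{16qb-8s}\le e^{16qb-2k}$.
As $b$ is binomial and $e^{16q}-1\le216q$ for $q\le1/4$,
\[
\E[e^{16qb-2k}]\le e^{216sP_1(B)-2k}=e^{2k(\nu(B)-1)}.
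\]

\emph{Majority terms.} We have $n_0P_0(B)\ge\kappa\sigma(B)$, so $\kappa^2\P(a=0)\le\kappa^2e^{-\kappa\sigma(B)}\le\sigma(B)^{-2}$. Moreover
\[
\E[a^{-2}\1_{\{a\ge1\}}]\le6\,\E\Big[\frac1{(a+1)(a+2)}\Big]\le\frac6{(n_0P_0(B))^2},
\]
which gives $\E[(k/M)^2\1_{\{a\ge1\}}]\le6\sigma(B)^{-2}$.

Taking expectations in \eqref{eq:three}, with $a$ and $b$ independent, yields
$h(x)\le C_0\,e^{k(\nu(B)-1)^+}/(1\wedge\sigma(B))$. \qed

\subsection{Preliminary results}\label{app:prelim}

The first lemma discards the part of $\nu$ where the density ratio is small. For $\tau\ge1$, let $\d\nu_\tau:=2\cdot\1_{\{\omega>\tau\}}\d\nu$, so that
\begin{equation}\label{eq:split}
\nu\le\tau\sigma+\nu_\tau/2 .
\end{equation}

\begin{lem}\label{lem:trunc}
If $(\sigma,\nu,m)$ is admissible, then so is $(2\tau\sigma,\nu_\tau,2\tau m)$.
\end{lem}
\begin{proof}
Given a ball $B$ centered at $x$, take a concentric ball $B'\subset B$ such that $2\tau\sigma(B')=1\wedge2\tau\sigma(B)$. By \eqref{eq:split}, $\nu(B')-1\le(\nu_\tau(B)-1)/2$. Now apply \eqref{eq:adm} to $B'$.
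\end{proof}

A \emph{ring} is a set $A(z;a,b)=\{y:a\le|y-z|\le b\}$ with $0\le a\le b\le\infty$. Balls are rings. The ring is \emph{$\lambda$-light} for $\nu$ if $\nu(A(z;a/2,2b))\le\lambda$. The next lemma adapts to measures the box decompositions used in nearest neighbour search \citep{arya1998}.

\begin{lem}\label{lem:cover}
If $0<\lambda<\nu(\R^d)$, then $\R^d$ is covered by at most $C\nu(\R^d)/\lambda$ rings that are $\lambda$-light.
\end{lem}
\begin{proof}
There are $2^d$ dyadic grids such that every cube is contained in a cube of one of the grids with at most $6$ times its side length \citep[Proposition~2.1]{lerner2013}.

In each grid we select cubes by increasing size, starting at a scale where all cubes have mass less than $\lambda$. Let $\mathcal M(Q)$ be the family of maximal selected cubes strictly inside $Q$. We select $Q$ if $\nu(Q\setminus\bigcup\mathcal M(Q))\ge\lambda$, or if $\mathcal M(Q)$ has at least two elements. The first rule applies at most $\nu(\R^d)/\lambda$ times, since the sets $Q\setminus\bigcup\mathcal M(Q)$ of selected cubes are disjoint. Under inclusion, the selected cubes form a forest whose leaves satisfy the first rule and whose branching nodes are those satisfying the second. So each grid has at most $2\nu(\R^d)/\lambda$ selected cubes, all of mass at least $\lambda$. By construction, every cube $Q$ of the grid with $\nu(Q)\ge\lambda$ contains a selected cube $Q'$ with $\nu(Q\setminus Q')<\lambda$.

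For $x\in\R^d$, let $R(x)$ be the smallest radius with $\nu(B(x,R(x)))=\lambda$. Choose a grid cube $Q(x)\supset B(x,4R(x))$ of side at most $60R(x)$, and attach $x$ to the corresponding $Q'$. It suffices to cover the points attached to a given $Q'$ by $C$ light rings. Let $z$ be the center of $Q'$ and $\delta$ its diameter. Since $\nu(Q(x)\setminus Q')<\lambda$, the ball $B(x,R(x))$ meets $Q'$. Since $\nu(Q')\ge\lambda$, we have $R(x)\le|x-z|+\delta/2$. Therefore
\[
\big|\,|x-z|-R(x)\big|\le\delta/2 .
\]

Consider first the points with $R(x)\le10\delta$. They lie in $B(z,11\delta)$ and satisfy $R(x)\ge\epsilon:=\delta/(60\sqrt d)$. Cover $B(z,11\delta)$ by $C$ balls of radius $\epsilon/3$. If one of these balls contains such a point $x$, its double lies in $B(x,R(x))$, so the ball is $\lambda$-light.

The other points satisfy $\delta<|x-z|\le1.05R(x)$. Let $a$ and $b$ be the infimum and the supremum of $|x-z|$ over them, and take $y$ with $a/2<|y-z|<2b$. Then $y\notin Q'$, and $y\in B(x,3|x-z|)\subset Q(x)$ for one of these points $x$. The sets $Q(x)\setminus Q'$ are nested and have mass less than $\lambda$. Hence $A(z;a,b)$ is $\lambda$-light.
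\end{proof}

Inside a light ring we use cones, as in \citet{stone1977}, together with a telescoping argument.

\begin{lem}\label{lem:ring}
Let $(\sigma,\nu,m)$ be admissible, and let $A=A(z;a,b)$ be $\lambda$-light with $\lambda\ge1$. There is a union $N$ of at most $\lambda$ rings of the form $A(z;t/2,2t)$, $t>0$, with the following properties.
\begin{enumerate}
\item[$i)$] For $x\in A\setminus N$, we have $\nu(A(z;|x-z|/2,2|x-z|))<1$.
\item[$ii)$] If $E\subset A\setminus N$ is measurable, $0<\epsilon\le1$, and $\epsilon(1\wedge\sigma(E))\le m<1$ on $E$, then
\[
\int_E\frac{\d\sigma}m\le C\big(k\lambda+\log(1/\epsilon)\big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $t\le2b$, put $F(t)=\nu\{y:a/2\le|y-z|\le t\}\le\lambda$. For each integer $i\ge1$ reached by $F$, let $t_i$ be the first point where $F=i$, and let $N=\bigcup_iA(z;t_i/2,2t_i)$. If $x\in A\setminus N$, then $F(|x-z|/2)$ and $F(2|x-z|)$ have the same integer part, which we denote by $i(x)$. This proves $i)$.

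For $ii)$, we may assume $\sigma(E)>0$. Partition $\R^d\setminus\{z\}$ into $C$ cones with apex $z$, within each of which all angles have cosine at least $7/8$. For $x,w$ in one cone with $|w-z|\le|x-z|$, the law of cosines gives
\[
|x-w|\le|x-z|-|w-z|/2 .
\]
Fix a cone. Let $E_i$ be the set of its points $x\in E$ with $i(x)=i$, and let $\sigma_i=\sigma(E_i)$.

Take $x\in E_i$ and $y\in E_l$ with $l\le i$ and $|y-z|\le|x-z|$. The ball $B(x,|x-z|-|y-z|/2)$ contains every $w$ in the cone with $|y-z|\le|w-z|\le|x-z|$. It is contained in $A(z;|y-z|/2,2|x-z|)$, whose $\nu$-mass is less than $i-l+1$. Applying \eqref{eq:adm} and letting $|y-z|$ decrease to its infimum over $E_l$, we get
\begin{equation}\label{eq:cone}
m(x)\ge e^{-k(i-l)}\big(1\wedge\sigma\{w\in E_l:|w-z|\le|x-z|\}\big).
\end{equation}
Since $m<1$ on $E$, the case $l=i$ gives $m(x)\ge U_i(x):=\sigma\{w\in E_i:|w-z|\le|x-z|\}$, and also $\sigma_i\le1$. For $l<i$, \eqref{eq:cone} reads $m(x)\ge e^{-k(i-l)}\sigma_l$. Define
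\[
\beta_0=\epsilon(1\wedge\sigma(E)),\qquad\beta_{i+1}=\beta_0\vee e^{-k}(\beta_i\vee\sigma_i).
\]
Then $m\ge\beta_i\vee U_i$ on $E_i$. The image under $U_i$ of the restriction of $\sigma$ to $E_i$ is Lebesgue measure on $[0,\sigma_i]$. Consequently
\[
\int_{E_i}\frac{\d\sigma}m\le\int_0^{\sigma_i}\frac{\d u}{\beta_i\vee u}\le1+\log^+\frac{\sigma_i}{\beta_i}\le1+k+\log\frac{\beta_{i+1}}{\beta_i}.
\]
Sum over $0\le i\le\lambda$. The logarithms telescope, and $\beta_i\le1\wedge\sigma(E)=\beta_0/\epsilon$ for all $i$. Summing over the cones finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:geom}}\label{app:geom}

It is enough to prove that every admissible triple with $m\ge1/\kappa$ satisfies
\begin{equation}\label{eq:goal}
\int_{\{m<1/2\}}\frac{\d\sigma}m\le C\int_{\{\omega>1\}}\big(1+\psi_k(\omega\wedge\kappa)\big)\d\nu .
\end{equation}
Indeed, the proposition follows by applying \eqref{eq:goal} to $(2K\sigma,\nu_K,2Km)$, which is admissible by Lemma~\ref{lem:trunc} and has density ratio $(\omega/K)\1_{\{\omega>K\}}$.

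If $\nu(\R^d)\le1$, then $m\ge1$ and there is nothing to prove. Otherwise let $\rho(x)$ be the smallest radius with $\nu(B(x,\rho(x)))=1$. The function $\rho$ is $1$-Lipschitz. By \eqref{eq:adm} and \eqref{eq:split}, for every $\tau\ge1$,
\begin{equation}\label{eq:unit}
m(x)<\frac1{2\tau}\quad\Longrightarrow\quad\sigma(B(x,\rho(x)))\le m(x)\ \text{ and }\ \nu_\tau(B(x,\rho(x)))>1 .
\end{equation}
We write $\ell=\log^+(\omega\wedge\kappa)$.

\medskip
\noindent\emph{Step 1: the range $e^{-k}/2\le m<1/2$.} By the Besicovitch covering theorem \citep[Theorem~2.7]{mattila1995}, any bounded part of $\{m<1/(2\tau)\}$ is covered by balls $B(x,\rho(x))$ that are centered in it and have overlap at most $C$. By \eqref{eq:unit}, there are at most $C\nu_\tau(\R^d)$ such balls, and therefore $\sigma\{m<1/(2\tau)\}\le C\nu\{\omega>\tau\}/\tau$. It follows that, for each integer $i\ge0$,
\[
\int_{\{e^{-i-1}/2\le m<e^{-i}/2\}}\frac{\d\sigma}m\le C\nu\{\omega>e^i\}.
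\]
The domain of integration is empty unless $e^i<\kappa$. Summing over $0\le i<k$ gives the bound $C\int_{\{\omega>1\}}(1+k\wedge\ell)\d\nu$, and $k\wedge\ell\le2\psi_k(\omega\wedge\kappa)$.

\medskip
\noindent\emph{Step 2: the range $m<e^{-k}/2$.} For $j\ge0$, set $\tau_j=\exp(k2^j)$ and
\[
G_j:=\Big\{x:\ m(x)<\frac1{2\tau_j},\quad\nu_{\tau_j}\big(B(x,8\rho(x))\big)>2^j\Big\}.
\]
These sets decrease with $j$, and they are empty once $\tau_j\ge\kappa$. By \eqref{eq:unit}, $G_0=\{m<e^{-k}/2\}$. We claim that
\begin{equation}\label{eq:claim}
\int_{G_j\setminus G_{j+1}}\frac{\d\sigma}m\le Ck\,\nu\{\omega>\tau_j\}.
\end{equation}
The number of $j\ge0$ with $\tau_j<\omega\wedge\kappa$, that is with $k2^j<\ell$, is at most $2\log_2(1+\ell/k)$. So \eqref{eq:claim} implies $\int_{G_0}\d\sigma/m\le C\int\psi_k(\omega\wedge\kappa)\d\nu$, which together with Step~1 proves \eqref{eq:goal}.

\medskip
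\noindent\emph{Step 3: proof of \eqref{eq:claim}.} Put $\lambda=2^j$ and $\tau=\tau_j=e^{k\lambda}$, so that $\tau_{j+1}=\tau^2$. If $G_j$ is not empty, then $\nu_\tau(\R^d)>\lambda$. By Lemma~\ref{lem:cover}, $\R^d$ is covered by at most $C\nu_\tau(\R^d)/\lambda$ rings that are $\lambda$-light for $\nu_\tau$. Fix one of them, $A=A(z;a,b)$, and let $E=A\cap(G_j\setminus G_{j+1})$. It suffices to show that $\int_E\d\sigma/m\le Ck\lambda$.

Let $\sigma'=2\tau\sigma$ and $m'=2\tau m$. Then $\d\sigma'/m'=\d\sigma/m$, and $m'<1$ on $E$. Apply Lemma~\ref{lem:ring} to the admissible triple $(\sigma',\nu_\tau,m')$, and let $N$ be the resulting set. We split $E$ into
\[
E\cap N,\qquad E':=(E\setminus N)\cap\{m\ge1/(2\tau^2)\},\qquad E'':=(E\setminus N)\cap\{m<1/(2\tau^2)\}.
\]

For $x\in E$, lightness gives $\nu_\tau(B(x,|x-z|/2))\le\lambda$. As $x\in G_j$, this forces $\rho(x)>|x-z|/16$. Thus $\rho>t/32$ on $E\cap A(z;t/2,2t)$. Partition this last ring into $C$ sets $W$ of diameter at most $t/32$. If $x\in E\cap W$, then $W\subset B(x,\rho(x))$, so $m(x)\ge\sigma(W)$ by \eqref{eq:unit}. Each $W$ therefore contributes at most $1$, and $\int_{E\cap N}\d\sigma/m\le C\lambda$.

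On $E'$ we have $m'\ge e^{-k\lambda}$. Lemma~\ref{lem:ring}~$ii)$ gives $\int_{E'}\d\sigma/m\le Ck\lambda$.

It remains to treat $E''$. Every $y\in E''$ satisfies
\[
\rho(y)>|y-z|/2\qquad\text{and}\qquad\nu_{\tau^2}(B(y,8\rho(y)))\le2\lambda .
\]
The first inequality follows from Lemma~\ref{lem:ring}~$i)$ and \eqref{eq:unit}. The second holds because $y\notin G_{j+1}$. Given $x,w\in E''$, let $y$ be the one farther from $z$. Then
\[
B(x,|x-w|)\subset B(z,3|y-z|)\subset B(y,8\rho(y)),
\]
so $\nu_{\tau^2}(B(x,|x-w|))\le2\lambda$. As $w$ varies, these concentric balls cover $E''$. By admissibility of $(2\tau^2\sigma,\nu_{\tau^2},2\tau^2m)$,
\[
\tau m'(x)=2\tau^2m(x)\ge e^{-2k\lambda}\big(1\wedge2\tau^2\sigma(E'')\big)\ge e^{-2k\lambda}\big(1\wedge\sigma'(E'')\big).
\]
Lemma~\ref{lem:ring}~$ii)$ applies with $\epsilon=e^{-3k\lambda}$, and gives $\int_{E''}\d\sigma/m\le Ck\lambda$. This proves \eqref{eq:claim}. \qed

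\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\emph{Upper bound.} Apply Proposition~\ref{prp:geom} to the triple of Lemma~\ref{lem:moment}, for which $\omega=108r$. For every $K\ge1$, we obtain
\begin{equation}\label{eq:tail}
\int_{\{h>4C_0K\}}h\d P_0\le C\int_{\{108r>K\}}\big(1+\psi_k(r\wedge\kappa)\big)\d P_1 .
\end{equation}
Since $\E[\mathcal I(\mis)]\le1+\int h\d P_0$, the choice $K=1$ proves $i)$.

\medskip
\noindent\emph{Reduction of the lower bound.} Define
\[
u(x):=1-\E[\mus(x)]=1-\E[T(x)],\qquad\Gamma:=\int\frac{\d P_0}{u+1/\kappa}.
\]
Let $Z=1-\mus+1/\kappa$, so that $\E[Z]=u+1/\kappa$. By \eqref{eq:g}, $\kappa\mis\ge1/Z-1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:xi}
\mathcal I(\mis)+1\ge\int\frac{\d P_0}Z\ge\frac\Gamma\xi,\qquad\text{where }\ \xi:=\frac1\Gamma\int\frac{Z\d P_0}{(u+1/\kappa)^2}\ \text{ satisfies }\ \E[\xi]=1.
\end{equation}
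We make $\Gamma$ large with a lacunary Cantor construction. Put $D=2^d$.

\begin{lem}\label{lem:cantor}
Let $P_0$ be uniform on $[0,1]^d$, let $1\le t\le\log\kappa$, and let $Q\subset[0,1]^d$ be a cube of volume $k/s$. Then $Q$ contains $M$ disjoint cubes, each of volume at least $e^{-t}k/s$, with the following property. If $P_1$ gives mass at least $4k/s$ to each of them, then
\[
\int_Q\frac{\d P_0}{u+1/\kappa}\ge c\,\psi_k(e^t)\,\frac{Mk}s .
\]
The integer $M$ depends only on $(d,k,t)$ and satisfies $1\le M\le1\vee(t/k)$.
\end{lem}
\begin{proof}
Let $\theta=t\wedge k\ge1$, $J=\lfloor\log_D(t/\theta)\rfloor$ and $M=D^J$. We measure volumes with $\sigma=(s/k)P_0$. The only \emph{cell} of generation $J$ is $Q$, of volume $V_J=1$. The \emph{core} of a cell of generation $j$ is the subcube at its lower corner of volume $v_j=V_j\exp(-\theta D^j/4)$. For $j\ge1$, each core is cut into $D$ congruent cubes. These are the cells of generation $j-1$, of volume $V_{j-1}=v_j/D$. The $M$ cubes of the statement are the cores of generation $0$. For $0\le j\le i\le J$,
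\begin{equation}\label{eq:vol}
V_i/v_j=D^{i-j}\exp\big(\theta(D^j+\dots+D^i)/4\big)\le D^i\exp(\theta D^i/2).
\end{equation}
As $y\le e^{y/2}$ for all $y$, this gives $v_0\ge\exp(-\theta D^J)\ge e^{-t}\ge1/\kappa$.

The number of subsampled minority points in a core of generation $i$ is binomial with mean at least $4kD^i$. By Chernoff's bound, it is smaller than $k$ with probability at most $\exp(-kD^i)$.

Fix $x$ in a cell of generation $j$, outside its core. Let $Q_j$ be the smallest cube at the lower corner of this cell that contains $x$, and let $w(x)\in[v_j,V_j]$ be its volume. For $j<i\le J$, let $Q_i$ be the core of generation $i$ that contains $x$. For $j\le i\le J$, the ball $B_i=B(x,\operatorname{diam}Q_i)$ contains a core of generation $i$, and $\sigma(B_i)\le C\sigma(Q_i)$.

Let $N_0(B)$ and $N_1(B)$ count the subsampled points of each class in $B$. If $N_1(B_i)\ge k$, then all $k$ neighbours of $x$ lie in $B_i$. Considering the first such $i$, we get
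\[
1-T(x)\le\frac{N_0(B_j)}k+\sum_{i=j}^{J-1}\1_{\{N_1(B_i)<k\}}\frac{N_0(B_{i+1})}k+\1_{\{N_1(B_J)<k\}}.
\]
Take expectations, using $\sigma(Q_{i+1})=DV_i$, $V_J=1$, \eqref{eq:vol} and $\theta\le k$:
\[
u(x)\le Cw(x)+C\sum_{i=j}^JV_ie^{-kD^i}\le Cw(x)+Cv_j\sum_{i\ge0}D^ie^{-D^i/2}\le Cw(x).
\]
We also have $1/\kappa\le v_0\le w(x)$. On the cell minus its core, the image of $\sigma$ under $w$ is Lebesgue measure on $[v_j,V_j]$. So this set contributes at least $c\log(V_j/v_j)=c\theta D^j/4$ to $\int\d\sigma/(u+1/\kappa)$. These sets are disjoint, and generation $j$ has $D^{J-j}$ of them. The total is therefore at least $c(J+1)\theta M$.

Finally, $(J+1)\theta\ge c\,\psi_k(e^t)$. Indeed, if $t\le k$ then $\theta=t\ge\psi_k(e^t)$. If $t>k$ then $\theta=k$ and $\log(1+t/k)\le(J+1)\log(2D)$.
\end{proof}

\noindent\emph{Lower bound.} The choice $P_1=P_0$ gives $\E[\mus]=1/2$. As $g$ is convex, it gives $\E[\mathcal I(\mis)]\ge\kappa g(1/2)\ge1/2$. This proves $ii)$ when $\log\kappa<1$.

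Otherwise apply Lemma~\ref{lem:cantor} with $t=\log\kappa$. By \textbf{(H1)}, $4kM\le s$. Let $N=\lceil s/(4DkM)\rceil$. Either $N=1$ or $N\le s/(2DkM)$. In both cases $4kMN\le s$, and $[0,1]^d$ contains $N$ disjoint cubes of volume $k/s$. Let $P_1$ be uniform on the union of the $NM$ small cubes that the lemma places in them. Each has mass $1/(NM)\ge4k/s$, so
\[
\Gamma\ge c\,\psi_k(\kappa)NMk/s\ge c\,\psi_k(\kappa).
\]
By \eqref{eq:xi} and Jensen's inequality, $\E[\mathcal I(\mis)]\ge c\,\psi_k(\kappa)-1$. The better of the two choices of $P_1$ proves $ii)$. \qed

\section{Remaining proofs of Section~\ref{sec:results}}\label{app:B}

\subsection{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

By passing to subsequences, we may assume that $k$ is either constant or tends to infinity.

\medskip
\noindent\emph{Step 1: convergence of $\mus$.} By the Lebesgue differentiation theorem, for $(P_0+P_1)$-almost every $x$, the function $F(t)=(P_0+P_1)(B(x,t))$ is positive for $t>0$, and $P_1(B(x,t))/F(t)\to\mu^*(x)$ as $t\to0$. Fix such an $x$, and put $\pi_1=\mu^*(x)$ and $\pi_0=1-\pi_1$. Give each subsampled point $X$ the mark $sF(|X-x|)$. Almost surely the marks are ordered like the distances to $x$. For $v=o(s)$, a point of class $j$ has mark at most $v$ with probability $(\pi_j+o(1))v/s$.

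If $k$ is constant, the marks of the two classes converge to independent Poisson processes with rates $\pi_0$ and $\pi_1$. The labels of the $k$ neighbours then converge to i.i.d.\ Bernoulli variables with mean $\pi_1$, so $\E[T(x)]\to\mu^*(x)$.

If $k\to\infty$, fix $\epsilon\in(0,1)$. By Chebyshev's inequality, class $j$ has $((1\pm\epsilon)\pi_j+o_{\P}(1))k$ marks below $(1\pm\epsilon)k$. Hence $T(x)\to\mu^*(x)$ in probability, and $\v(T(x))\to0$.

The variance formula for two-sample U-statistics gives
$\v(\mus(x))\le(s/n_1)\v(T(x))$, because
\[
\binom si\binom sj\Big/\Big(\binom{n_0}i\binom{n_1}j\Big)\le\frac s{n_1}\qquad\text{for }(i,j)\ne(0,0).
\]
This variance tends to $0$ in both cases. Thus $\mus(x)\to\mu^*(x)$ in probability.

\medskip
\noindent\emph{Step 2: convergence of $\mis$.} We have $\kappa g'(z)\le\kappa^2\wedge(1-z)^{-2}$. Therefore $\kappa|\mis(x)-\mu(x)|\to0$ in probability whenever $r(x)<\infty$ or $\kappa$ is bounded. In each of the cases $i)$--$iii)$, this holds for $P_1$-almost every $x$. By dominated convergence, $\int\E|\mis-\mu|\d P_1\to0$.

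Now consider $P_0$-almost every $x$, for which $r(x)<\infty$. With the notation of Lemma~\ref{lem:moment}, take a ball $B$ centered at $x$ with $\sigma(B)+\nu(B)=1$. Its radius tends to $0$ because $s/k\to\infty$, so $\sigma(B)\to1/(1+108r(x))$. The lemma gives $\limsup_nh(x)<\infty$. Thus $\kappa\mis(x)$ is bounded in $L^2$. Since also $\kappa\mu(x)\le r(x)$, we conclude that
\[
e_n(x):=\kappa\,\E|\mis(x)-\mu(x)|\longrightarrow0 .
\]

\medskip
\noindent\emph{Step 3: uniform integrability.} In case $i)$, $h\le\kappa$ is bounded. In cases $ii)$ and $iii)$, $r$ is finite $P_1$-almost surely, and $\psi_k(r\wedge\kappa)$ is dominated by a fixed $P_1$-integrable function. The right-hand side of \eqref{eq:tail} then tends to $0$ as $K\to\infty$, uniformly in $n$. In all cases $e_n\le h+r$ is uniformly integrable under $P_0$. By Vitali's theorem,
\[
\E[\mathcal E(\mis)]=\int e_n\d P_0+\int\E|\mis-\mu|\d P_1\longrightarrow0 .\tag*{$\Box$}
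\]

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

For $i\ge1$, let $H_i=\{4e^i\le f<4e^{i+1}\}$ and $w_i=\int_{H_i}f$. The first hypothesis gives $\sum_iw_i\log(1+i)=\infty$, and the second gives $\sum_iw_i\,i=\infty$. Recall that $\psi_k(e^i)\ge\log(1+i)$, and that $\psi_k(e^i)\to i$ as $k\to\infty$. Under either hypothesis, we can thus find disjoint finite sets $\Lambda_1,\Lambda_2,\dots$ of indices with $w_i>0$ such that, for each $l$,
\begin{equation}\label{eq:blocks}
\sum_{i\in\Lambda_l}w_i\,\psi_k(e^i)\ge l\qquad\text{for all large }n.
\end{equation}
Since $\sum_iw_i\le1$, there are disjoint slabs $S_i\subset[0,1]^d$, each the product of an interval of length $w_i$ with $[0,1]^{d-1}$.

Because $\kappa\to\infty$ and $s/k\to\infty$, we can choose $n(1)<n(2)<\cdots$ so that the following hold at $n=n(l)$. Inequality \eqref{eq:blocks} is satisfied. For each $i\in\Lambda_l$, we have $i\le\log\kappa$ and $w_is\ge4ki$, and $S_i$ contains at least $w_is/(2k)$ disjoint cubes of volume $k/s$.

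Fix $l$ and $i\in\Lambda_l$, and evaluate $s$, $k$ and $\kappa$ at $n(l)$. Let $M_i\le i$ be given by Lemma~\ref{lem:cantor} with $t=i$. Apply the lemma in
\[
N_i=\Big\lfloor\frac{w_is}{4kM_i}\Big\rfloor\ge\frac{w_is}{8kM_i}
\]
of the cubes in $S_i$. This produces $N_iM_i$ small cubes. Choose as many disjoint subsets of $H_i$, on each of which $f$ has integral $4k/s$. Each subset has volume at most $e^{-i}k/s$. We can therefore pair it with a set of equal volume inside its own small cube, and define $f_1$ there with the same distribution as $f$ on the subset.

Do this for all $l$ and all $i\in\Lambda_l$. The unused parts of the source and of the target have equal volume, and we define $f_1$ on the latter in the same way. Then $f_1$ is a rearrangement of $f$. At $n=n(l)$, Lemma~\ref{lem:cantor} and \eqref{eq:blocks} give
\[
\Gamma\ge c\sum_{i\in\Lambda_l}\psi_k(e^i)\frac{N_iM_ik}s\ge c\,l .
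\]
By \eqref{eq:xi} and Markov's inequality, $\P\big(\mathcal I(\mis)+1\ge c\sqrt l\,\big)\ge1-1/\sqrt l$. \qed

\subsection{Proof of Proposition~\ref{prp:part}}\label{app:part}

Condition on the data and on the partition. Let a cell $L$ contain $a$ majority and $b$ minority observations, of which $N_0$ and $N_1$ are subsampled. Let $A_L$ be the mean of $N_1/(N_0+N_1)$ over the subsamples. We claim that
\[
g(A_L)\le\frac{2b}{a+1}.
\]
This is clear if $ab=0$, so assume $a,b\ge1$. Condition on a fixed point of class $j$ in $L$ being drawn, and let $N_j'$ count the other drawn points of that class in $L$. By exchangeability,
\[
A_L=\frac{bs}{n_1}\,\E\Big[\frac1{1+N_0+N_1'}\Big],\qquad1-A_L\ge\frac{as}{n_0}\,\E\Big[\frac1{1+N_0'+N_1}\Big].
\]
If the fixed point is absent from a subsample, swap it with a uniformly chosen drawn point of its class. This gives a coupling with $N_j'\le N_j\le N_j'+1$, under which $1+N_0'+N_1\le2(1+N_0+N_1')$. Hence $A_L/(1-A_L)\le2\kappa b/a$, and the claim follows.

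Since $g$ is convex, $\mis(x)$ is at most the average of $g(A_L)$ over the partition, where $L$ is the cell of $x$. Now average over the data. The counts $a$ and $b$ are independent, with $P_0(L)\,\E[1/(a+1)]\le1/n_0$ and $\E[b]=n_1P_1(L)$. Therefore
\[
\kappa\,\E\int\mis\d P_0\le2\kappa\,\E\sum_L\frac{n_1P_1(L)}{n_0}=2 .
\]
Adding $\int\mis\d P_1\le1$ gives the result. \qed

\begin{thebibliography}{99}

\bibitem[Aghbalou et~al.(2024)]{aghbalou2024}
A.~Aghbalou, F.~Portier and A.~Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? \emph{AISTATS}, 2024. arXiv:2310.14826.

\bibitem[Arya et~al.(1998)]{arya1998}
S.~Arya, D.~M. Mount, N.~S. Netanyahu, R.~Silverman and A.~Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. \emph{J. ACM}, 45:891--923, 1998.

\bibitem[Biau and Devroye(2010)]{biau2010}
G.~Biau and L.~Devroye. On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. \emph{J. Multivariate Anal.}, 101:2499--2518, 2010.

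\bibitem[Biau and Devroye(2015)]{biau2015}
G.~Biau and L.~Devroye. \emph{Lectures on the Nearest Neighbor Method}. Springer, 2015.

\bibitem[Chen et~al.(2004)]{chen2004}
C.~Chen, A.~Liaw and L.~Breiman. Using random forest to learn imbalanced data. Technical Report 666, University of California, Berkeley, 2004.

\bibitem[Dal~Pozzolo et~al.(2015)]{dalpozzolo2015}
A.~Dal~Pozzolo, O.~Caelen, R.~A. Johnson and G.~Bontempi. Calibrating probability with undersampling for unbalanced classification. \emph{IEEE Symposium Series on Computational Intelligence}, 2015.

\bibitem[Elkan(2001)]{elkan2001}
C.~Elkan. The foundations of cost-sensitive learning. \emph{IJCAI}, 2001.

\bibitem[Hang et~al.(2022)]{hang2022}
H.~Hang, Y.~Cai, H.~Yang and Z.~Lin. Under-bagging nearest neighbors for imbalanced classification. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2109.00531.

\bibitem[Lerner(2013)]{lerner2013}
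A.~K. Lerner. A simple proof of the $A_2$ conjecture. \emph{Int. Math. Res. Not.}, 2013(14):3159--3170, 2013.

\bibitem[Lin et~al.(2023)]{lin2023}
Z.~Lin, P.~Ding and F.~Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica}, 91, 2023. arXiv:2112.13506.

\bibitem[Mattila(1995)]{mattila1995}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Mayala et~al.(2024)]{mayala2024}
M.~Mayala, O.~Wintenberger, C.~Tillier and C.~Dombry. Infinite random forests for imbalanced classification tasks. arXiv:2408.01777, 2024.

\bibitem[Mayala et~al.(2025)]{mayala2025}
M.~Mayala, E.~Scornet, C.~Tillier and O.~Wintenberger. Asymptotic normality of infinite centered random forests -- application to imbalanced classification. arXiv:2506.08548, 2025.

\bibitem[Phelps et~al.(2024)]{phelps2024}
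N.~Phelps, D.~J. Lizotte and D.~G. Woolford. Challenges in the calibration of tree-based models for imbalanced classification. arXiv:2412.16209, 2024.

\bibitem[Stein(1969)]{stein1969}
E.~M. Stein. Note on the class $L\log L$. \emph{Studia Math.}, 32:305--310, 1969.

\bibitem[Stone(1977)]{stone1977}
C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\end{thebibliography}

\end{document}
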